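# Critical angles between two revolution cones: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Seeger and Sossa determined all the critical angles between two revolution cones. Their proof uses a boundary principle and Lagrange multipliers to reduce the problem to the plane. We obtain the full theorem by combining four scalar inequalities in pairs. One computation covers every dimension at least two and all half-aperture angles in $[0,\pi/2]$. We also shorten the proofs of their formula for the maximal angle between topheavy cones with lower correlated norms, and of their necessary conditions for antipodality between positive semidefinite and nonnegative symmetric matrices of order at least three.

**Keywords** Critical angle · Maximal angle · Revolution cones · Topheavy cones · Cones of matrices

**Mathematics Subject Classification** 52A40 · 90C26 · 90C33

## 1 Introduction

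Critical angles are the stationary values of the angle between two cone-constrained unit vectors. Iusem and Seeger (2005, 2009) studied them for a single convex cone, and Seeger and Sossa (2016a, b) developed the theory for two cones. Numerical methods have been proposed by Orlitzky (2020), de Oliveira et al. (2023) and Barbarino et al. (2025). The last of these works shows that computing the maximal angle between polyhedral cones is NP-hard, which adds to the interest of the cases solvable in closed form.

Throughout, $\mathbb X$ is a Euclidean space with $\dim\mathbb X\ge2$ and unit sphere $S_{\mathbb X}$. The angle between $x,y\in S_{\mathbb X}$ is $d(x,y):=\arccos\langle x,y\rangle$. The dual of a cone $K$ is $K^*:=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}$.

Let $P,Q$ be closed convex cones other than $\{0\}$ and $\mathbb X$. Two unit vectors $u,v$ form a *critical pair* of $(P,Q)$ if

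$$
u\in P,\qquad v-\langle u,v\rangle u\in P^*,\qquad v\in Q,\qquad u-\langle u,v\rangle v\in Q^*. \tag{1}
$$

The number $d(u,v)$ is then a *critical angle*, called *proper* if it lies in $(0,\pi)$. We write $\Gamma(P,Q)$ for the set of critical angles. The largest angle between a unit vector of $P$ and a unit vector of $Q$ is denoted by $\Theta(P,Q)$, and the pairs attaining it are called *antipodal*.

Our main subject is Theorem 2.1 of Seeger and Sossa (2016b), which lists the elements of $\Gamma(P,Q)$ for two revolution cones. The only earlier proof known to us is the original one. It recasts criticality as two minimization problems, makes the cone constraints active through a boundary principle (cf. Seeger and Sossa 2016a, Theorem 2.3), and introduces four Lagrange multipliers. Rays need a separate case. The outcome is a reduction to dimension two, where the details are left to the reader.

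The proof in Section 2 needs none of these steps. Written along a great circle through $u$ and $v$, the conditions (1) become four scalar inequalities. Two weighted sums of these give the exact positions of the two axes on the circle, and the angle can be read off.

Sections 3 and 4 are independent of Section 2. They give short proofs of Theorems 3.3 and 4.7 of Seeger and Sossa (2016b), on topheavy cones and on cones of matrices. We do not treat the remaining theorem of that paper, Theorem 4.2, whose proof is referred there to earlier work.

### 1.1 Preliminary material

Recall that $d$ satisfies the triangle inequality on $S_{\mathbb X}$. By a *great circle* we mean a map $e(t)=(\cos t)\,a+(\sin t)\,a'$, $t\in\mathbb R$, with $a,a'$ orthonormal. The addition formulas give

$$
\langle e(s),e(t)\rangle=\cos(s-t),\qquad e(s\pm t)=(\cos t)\,e(s)+(\sin t)\,e(s\pm\pi/2). \tag{2}
$$

Let $x,y\in S_{\mathbb X}$ and $|s-t|\le\pi$. A great circle with $e(s)=x$ and $e(t)=y$ exists if and only if $d(x,y)=|s-t|$. Necessity follows from (2). For sufficiency, take a plane containing $x$ and $y$, and choose the starting point and orientation of its unit circle accordingly.

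The *revolution cone* with axis $b\in S_{\mathbb X}$ and half-aperture angle $\phi\in[0,\pi/2]$ is

$$
\operatorname{Rev}(\phi,b):=\{x\in\mathbb X:\langle b,x\rangle\ge\|x\|\cos\phi\}.
$$

Its unit vectors are those with $d(b,x)\le\phi$. We need two classical facts, and include their proof.

**Lemma 1.1** *Let $b,y\in S_{\mathbb X}$, $\phi,\psi\in[0,\pi/2]$ and $K=\operatorname{Rev}(\phi,b)$. Then:*

(a) *$y\in K^*$ if and only if $\langle b,y\rangle\ge\sin\phi$.*

(b) *$K\cap\operatorname{Rev}(\psi,y)\ne\{0\}$ if and only if $d(b,y)\le\phi+\psi$.*

*Proof* For every unit vector $z$,

$$
\min_{x\in K\cap S_{\mathbb X}}d(x,z)=\max\{0,\,d(b,z)-\phi\}.
$$

Indeed, the triangle inequality gives "$\ge$", and equality is attained by moving from $b$ towards $z$ along a great circle through the angle $\min\{\phi,d(b,z)\}$. Taking $z=y$ gives (b). Next, $y\in K^*$ means that the minimum for $z=-y$ is at least $\pi/2$. This reads $d(b,y)\le\pi/2-\phi$, which gives (a). □

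## 2 Critical angles between two revolution cones

**Theorem 2.1** (Seeger and Sossa) *Let $b_1,b_2\in S_{\mathbb X}$ and $\phi_1,\phi_2\in[0,\pi/2]$. Put $P=\operatorname{Rev}(\phi_1,b_1)$, $Q=\operatorname{Rev}(\phi_2,b_2)$ and*

$$
\alpha_1:=\phi_1+\phi_2-d(b_1,b_2),\qquad \alpha_2:=\phi_1+\phi_2+d(b_1,b_2).
$$

*Then*

$$
\Gamma(P,Q)=\begin{cases}
\{0,\alpha_1,\pi\}&\text{if }\alpha_1\ge0,\ \alpha_2\ge\pi,\\
\{0,\alpha_1,\alpha_2\}&\text{if }\alpha_1\ge0,\ \alpha_2<\pi,\\
\{\pi\}&\text{if }\alpha_1<0,\ \alpha_2\ge\pi,\\
\{\alpha_2\}&\text{if }\alpha_1<0,\ \alpha_2<\pi.
\end{cases}
$$

*Proof* Fix $\theta\in[0,\pi]$. The pairs of unit vectors at angle $\theta$ are the pairs $u=e(0)$, $v=e(\theta)$, where $e$ is a great circle. By (2),

$$
v-\langle u,v\rangle u=(\sin\theta)\,e(\pi/2),\qquad u-\langle u,v\rangle v=(\sin\theta)\,e(\theta-\pi/2).
$$

So, by Lemma 1.1(a), the following inequalities imply (1), and are equivalent to (1) when $0<\theta<\pi$:

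$$
\begin{aligned}
\langle b_1,e(0)\rangle&\ge\cos\phi_1, &\qquad \langle b_1,e(\pi/2)\rangle&\ge\sin\phi_1,\\
\langle b_2,e(\theta)\rangle&\ge\cos\phi_2, &\qquad \langle b_2,e(\theta-\pi/2)\rangle&\ge\sin\phi_2.
\end{aligned} \tag{3}
$$

Multiply each inequality by its right-hand side, which is nonnegative, and add along each row. By (2), the result is $\langle b_1,e(\phi_1)\rangle\ge1$ and $\langle b_2,e(\theta-\phi_2)\rangle\ge1$. All these vectors have unit length, so

$$
b_1=e(\phi_1),\qquad b_2=e(\theta-\phi_2). \tag{4}
$$

Conversely, (4) gives equality throughout (3). Since $|\theta-\phi_1-\phi_2|\le\pi$, a great circle satisfying (4) exists exactly when $|\theta-\phi_1-\phi_2|=d(b_1,b_2)$, that is, when $\theta\in\{\alpha_1,\alpha_2\}$. Thus each $\alpha_i$ lying in $[0,\pi]$ is critical, and no other angle in $(0,\pi)$ is critical.

For $v=\pm u$, the two dual conditions in (1) hold trivially. Since $-Q=\operatorname{Rev}(\phi_2,-b_2)$, Lemma 1.1(b) gives

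$$
\begin{aligned}
0\in\Gamma(P,Q)&\iff P\cap Q\ne\{0\}\iff\alpha_1\ge0,\\
\pi\in\Gamma(P,Q)&\iff P\cap(-Q)\ne\{0\}\iff\alpha_2\ge\pi.
\end{aligned}
$$

One always has $\alpha_1\le\pi$ and $\alpha_2\ge0$. Hence $\Gamma(P,Q)$ consists of $\min\{\pi,\alpha_2\}$, together with $0$ and $\alpha_1$ when $\alpha_1\ge0$. □

The same computation identifies the critical pairs.

**Corollary 2.2** *In Theorem 2.1, suppose that $b_1\ne\pm b_2$. Let $\theta$ be a proper critical angle and put $\delta:=\theta-\phi_1-\phi_2$. The only critical pair with angle $\theta$ is*

$$
u=\frac{\sin(\delta+\phi_1)\,b_1-(\sin\phi_1)\,b_2}{\sin\delta},\qquad
v=\frac{\sin(\delta+\phi_2)\,b_2-(\sin\phi_2)\,b_1}{\sin\delta}.
$$

*Proof* Here $|\delta|=d(b_1,b_2)\in(0,\pi)$. By (2) and (4),

$$
(\sin\delta)\,e(\phi_1+t)=\sin(\delta-t)\,b_1+(\sin t)\,b_2 .
$$

Take $t=-\phi_1$ and $t=\delta+\phi_2$. □

*Remark 2.3* The treatment of the angles $0$ and $\pi$ follows Seeger and Sossa (2016b), who also showed that a proper critical pair is coplanar with the two axes. The vectors $e(\pi/2)$ and $e(\theta-\pi/2)$ are those used to relate the critical angles of cones to those of their duals (cf. Iusem and Seeger 2009; Seeger and Sossa 2016a). Row by row, the equivalence of (3) and (4) is a form of the known description of orthogonal vectors in a revolution cone and its dual. See Alizadeh and Goldfarb (2003) for the Lorentz cone, and Zhou and Chen (2013) for the dual and normal cones of a circular cone. The simplification lies in reaching (4) by a weighted sum. Because (4) gives the positions of the axes on the circle, no planar problem remains to be solved.

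## 3 Maximal angle for a pair of topheavy cones

A norm $f$ on $\mathbb R^n$ defines the *topheavy cone* $\operatorname{epi}f:=\{(\xi,t)\in\mathbb R^{n+1}:f(\xi)\le t\}$. Let $m_f$ be the minimum of $f$ on the Euclidean unit sphere, let $M_f$ be the set of minimizers, and put

$$
\phi_f:=\operatorname{arccot}m_f=\arccos\frac{m_f}{\sqrt{1+m_f^2}}\in(0,\pi/2).
$$

Two norms $f,g$ are *lower correlated* if $M_f\cap M_g\ne\emptyset$. The next statement contains Theorem 3.3 of Seeger and Sossa (2016b). It also shows that lower correlation is necessary for their formula to hold.

**Theorem 3.1** *For any norms $f,g$ on $\mathbb R^n$,*

$$
\Theta(\operatorname{epi}f,\operatorname{epi}g)\le\phi_f+\phi_g,
$$

*with equality if and only if $f$ and $g$ are lower correlated. In that case the antipodal pairs are exactly*

$$
u=\big((\sin\phi_f)\,w,\ \cos\phi_f\big),\qquad v=\big(-(\sin\phi_g)\,w,\ \cos\phi_g\big),\qquad w\in M_f\cap M_g.
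$$

*Proof* The unit vectors of $\operatorname{epi}f$ and $\operatorname{epi}g$ are, respectively,

$$
u=\big((\sin s)\,x,\ \cos s\big),\qquad v=\big(-(\sin t)\,y,\ \cos t\big),
$$

where $\|x\|=\|y\|=1$, $0\le s\le\operatorname{arccot}f(x)$ and $0\le t\le\operatorname{arccot}g(y)$. Thus $s\le\phi_f$, and the value $s=\phi_f$ is allowed exactly when $x\in M_f$. The same applies to $t$, $\phi_g$ and $y$. Therefore

$$
\langle u,v\rangle=\cos s\cos t-\langle x,y\rangle\sin s\sin t\ \ge\ \cos(s+t)\ \ge\ \cos(\phi_f+\phi_g).
$$

Equality holds throughout if and only if $s=\phi_f$, $t=\phi_g$ and $x=y\in M_f\cap M_g$. □

## 4 Antipodal pairs for two cones of matrices

Consider the real symmetric matrices of order $n$ with the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $\mathcal P_n$ be the cone of positive semidefinite matrices and $\mathcal N_n$ the cone of entrywise nonnegative ones. We use the standard formulas for the nearest-point projections. The map $\Pi_{\mathcal N_n}$ replaces the negative entries by zero. The map $\Pi_{\mathcal P_n}$ replaces the negative eigenvalues by zero in a spectral decomposition (cf. Higham 1988).

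The following result is Theorem 4.7 of Seeger and Sossa (2016b).

**Theorem 4.1** (Seeger and Sossa) *Let $n\ge3$ and let $(A,B)$ be an antipodal pair of $(\mathcal P_n,\mathcal N_n)$. Then:*

(a) *$A\notin\mathcal N_n$ and $B\notin\mathcal P_n$.*

(b) *$B=\Pi_{\mathcal N_n}(-A)/\|\Pi_{\mathcal N_n}(-A)\|$.*

(c) *$A=\Pi_{\mathcal P_n}(-B)/\|\Pi_{\mathcal P_n}(-B)\|$.*

(d) *The diagonal of $B$ is zero.*

(e) *$AB=BA$.*

(f) *$\operatorname{rank}B\ge2$.*

(g) *The rank of $A$ equals the number of negative eigenvalues of $B$, and is at most $n-2$.*

*Proof* Put $c:=-\langle A,B\rangle$. The matrices

$$
\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \frac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix},
$$

padded with zeros, show that $c\ge1/\sqrt2$. This proves (a), since inner products within either cone are nonnegative.

For $X\in\mathcal P_n$, antipodality gives $\langle X,B\rangle\ge-c\|X\|$. Hence

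$$
\|X+B\|^2\ge\|X\|^2-2c\|X\|+1\ge1-c^2=\|cA+B\|^2.
$$

So $\Pi_{\mathcal P_n}(-B)=cA$, and in the same way $\Pi_{\mathcal N_n}(-A)=cB$. The first identity gives (c), (e) and the equality in (g). The second gives (b), and also (d) because $A_{ii}\ge0$. Being nonzero with zero trace, $B$ has eigenvalues of both signs. This gives (f) and $\operatorname{rank}A\le n-1$.

Finally, suppose that $B$ has negative eigenvalues $\lambda_1,\dots,\lambda_{n-1}$, and call the last eigenvalue $\lambda_n$. Since $n-1\ge2$,

$$
\lambda_n^2=\Big(\sum_{i<n}\lambda_i\Big)^2>\sum_{i<n}\lambda_i^2=\|\Pi_{\mathcal P_n}(-B)\|^2=c^2.
$$

Then $1=\|B\|^2=c^2+\lambda_n^2>2c^2\ge1$, a contradiction. □

*Remark 4.2* The use of negative parts and the rank bound go back to Goldberg and Shaked-Monderer (2014), and the last paragraph is essentially the eigenvalue count of Seeger and Sossa (2016b). The saving over the latter paper comes from proving the projection identities first. Commutativity is then a consequence, and no commutation principle for orthogonally invariant sets is needed.
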